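\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{The laws that satisfy a fourth moment theorem\\ on the free Poisson algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $q\ge1$, we determine the non-degenerate laws for which convergence of the first four moments is possible in the $q$th free Poisson chaos and forces convergence in law. All sequences with finite fourth moments are allowed, tamed or not. Apart from the semicircular laws, the answer consists of the dilated centered free Poisson laws when $q$ is odd, and of an explicit family of compound free Poisson laws with at most two jump sizes when $q$ is even. The proof rests on an inequality that involves no prescribed limit. Each self-adjoint multiple integral with finite fourth moment has a canonical freely infinitely divisible counterpart, and the difference of their fourth moments controls the distance between them, with a constant independent of the order. We also obtain a Wasserstein bound in Bourguin's free Poisson limit theorem without tameness, and a converse, in a fixed order and under convergence of the variances, that needs no moment beyond the second.
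\end{abstract}

\section{Introduction and background}

\subsection{Overview}

A normalized sequence in a fixed Wiener chaos is asymptotically Gaussian as soon as its fourth moment tends to $3$. This theorem of Nualart and Peccati \cite{NuP} has several free versions. On the Wigner chaos, semicircular limits were treated by Kemp, Nourdin, Peccati and Speicher \cite{KNPS}, and free Poisson limits by Nourdin and Peccati \cite{NP}. On the free Poisson chaos, the corresponding results are due to Bourguin and Peccati \cite{BP} and to Bourguin \cite{B}. The last of these is our starting point.

Let $\HH_q$ be the set of kernels $f\in L^2(\R_+^q)$ that are \emph{mirror symmetric}, that is, $f(t_1,\dots,t_q)=\overline{f(t_q,\dots,t_1)}$. For $f\in\HH_q$, the multiple integral $I_q(f)$ against a centered free Poisson measure is a self-adjoint operator, possibly unbounded. Under the trace $\varphi$ it has mean $0$ and variance $\|f\|^2$. Let $\HH_q^4$ be the set of $f\in\HH_q$ with $\varphi(I_q(f)^4)<\infty$. We write $Z(\lambda)$ for a centered free Poisson variable of rate $\lambda$, and $m_k(\nu)$ for the $k$th moment of a measure $\nu$. Convergence in law means weak convergence of spectral distributions.

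\begin{theorem}[Bourguin {\cite[Theorem 1.5]{B}}]\label{t:B}
Let $q\ge1$ and $\lambda>0$. Let $(f_n)$ be a tamed sequence in $\HH_q$ with $\|f_n\|^2=\lambda$, and put $F_n=I_q(f_n)$. Then $F_n\to Z(\lambda)$ in law if and only if $\varphi(F_n^4)-2\varphi(F_n^3)\to2\lambda^2-\lambda$.
\end{theorem}

Tameness requires bounded kernels with bounded supports, together with uniform bounds on infinitely many diagram integrals of $|f_n|$. It implies that each moment of $F_n$ is bounded in $n$. Under this hypothesis, weak convergence to $Z(\lambda)$ is the same as convergence of all moments, which is the notion used in \cite{B}.

Multidimensional versions of the results of \cite{BP,B} were proved by Bourguin \cite{B2} and by Gao and Fang \cite{GF}. Their limits have semicircular or free Poisson components. On the Wigner chaos, rates of semicircular approximation are given in \cite{BC,Ce}, and Deya and Nourdin \cite{DN} characterized convergence to the tetilla law by means of the sixth moment. Criteria with finitely many moments for more general compound free Poisson limits are known in the second Wigner chaos \cite{NPo}, and for sequences that are themselves freely infinitely divisible \cite{A}. On the classical Poisson chaos, four moments do not suffice for Gamma limits, as Milesis and Zheng \cite{MZ} have shown.

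We ask which laws can take the place of $Z(\lambda)$ in Theorem \ref{t:B} when the tameness hypothesis is dropped.

\begin{definition}
Let $\nu$ be a centered probability measure with positive variance and finite fourth moment. A sequence $(f_n)$ in $\HH_q^4$ \emph{matches} $\nu$ if $\varphi(I_q(f_n)^k)\to m_k(\nu)$ for $k=2,3,4$. The law $\nu$ \emph{satisfies the fourth moment theorem in order $q$} if some sequence in $\HH_q^4$ matches $\nu$, and $I_q(f_n)\to\nu$ in law for every such sequence.
\end{definition}

Our main result lists these laws.

\begin{theorem}\label{t:main}
Let $q\ge1$. The laws that satisfy the fourth moment theorem in order $q$ are exactly the non-degenerate centered semicircular laws together with:
\begin{enumerate}
\item[(i)] if $q$ is odd, the laws of $aZ(\theta)$, where $a\ne0$ and $\theta>0$;
\item[(ii)] if $q$ is even, the laws of $\pm\big(aZ(\ell)+bZ'(1)\big)$, where $\ell\ge1$ is an integer, $0\le b<a$, and $Z'(1)$ is a copy of $Z(1)$ that is free from $Z(\ell)$.
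\end{enumerate}
\end{theorem}

\begin{remark}
The laws in (ii) with $b>0$ have two jump sizes. For example, in a chaos of any even order,
\[
\varphi(F_n^2)\to5,\qquad \varphi(F_n^3)\to9,\qquad \varphi(F_n^4)\to67
\]
imply that $F_n\to 2Z(1)+Z'(1)$ in law. This implication fails in every odd order. The sequences that we use to exclude laws from the list need not be tamed, and we do not claim that the list is complete when only tamed sequences are allowed.
\end{remark}

The theorem comes from a comparison that holds for every element of the chaos with finite fourth moment. Write $\overleftarrow y$ for the vector $y$ read backwards. If $q=2p$, let $T_f$ be the Hilbert--Schmidt operator on $L^2(\R_+^p)$ with kernel $(x,y)\mapsto f(x,\overleftarrow y)$, and put $\tau=\Tr$. If $q=2p+1$, let $T_f$ be the field of operators $T_f(t)$, $t\in\R_+$, with kernels $(x,y)\mapsto f(x,t,\overleftarrow y)$, and put $\tau(T)=\int\Tr T(t)\,dt$. For $q=1$ this means $T_f(t)=f(t)$. When $f\in\HH_q$, $T_f$ is self-adjoint, and
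\[
\rho_f(B)=\tau\big(T_f^2\,\one_B(T_f)\big)
\]
defines a measure on $\R$ of mass $\|f\|^2$. For even $q$ we have $\rho_f=\sum_ix_i^2\delta_{x_i}$, where the $x_i$ are the eigenvalues of $T_f$.

For a finite measure $\rho$, put $G_\rho(z)=\int(z-x)^{-1}\rho(dx)$, and let $\nu_\rho$ be the centered freely infinitely divisible law with Voiculescu transform $G_\rho$ (see Section \ref{s:fid}). We abbreviate $\nu_{\rho_f}$ to $\nu_f$. We denote by $G_F$ the Cauchy transform of the law of $F$, and by $W_1$ the $1$-Wasserstein distance between laws.

\begin{theorem}\label{t:comp}
Let $q\ge1$, $f\in\HH_q^4$ and $F=I_q(f)$. Then $m_2(\rho_f)<\infty$, and
\begin{equation}\label{e:mom}
\varphi(F^2)=m_0(\rho_f),\qquad \varphi(F^3)=m_1(\rho_f),\qquad
\varphi(F^4)-2\varphi(F^2)^2=m_2(\rho_f)+\gamma(f)
\end{equation}
with $\gamma(f)\ge0$. Thus $F$ and $\nu_f$ have the same first three moments, and $\gamma(f)=\varphi(F^4)-m_4(\nu_f)$. Moreover,
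\begin{equation}\label{e:comp}
|G_F(z)-G_{\nu_f}(z)|\le\frac{2\gamma(f)}{(\im z)^4}\,|\im G_{\nu_f}(z)|,\qquad \im z>0,
\end{equation}
and $W_1(F,\nu_f)\le C\gamma(f)^{1/4}$ for an absolute constant $C$.
\end{theorem}

Letting $z\to i\infty$ shows that the constant $2$ in \eqref{e:comp} cannot be replaced by a number less than $1$. The exponent $1/4$ is the only one compatible with scaling. The comparison gives a fourth moment criterion for every centered freely infinitely divisible limit with finite fourth moment, provided that the measures $\rho_{f_n}$ converge to the corresponding measure $\rho$.

\begin{corollary}\label{c:fid}
Let $\rho$ be a finite measure with $m_2(\rho)<\infty$.
\begin{enumerate}
\item[(1)] Let $f_n\in\HH_{q_n}^4$, with arbitrary orders $q_n$. If $\rho_{f_n}\to\rho$ weakly and $\varphi(I_{q_n}(f_n)^4)\to m_4(\nu_\rho)$, then $I_{q_n}(f_n)\to\nu_\rho$ in law.
\item[(2)] Such a sequence exists in every fixed odd order. It exists in every fixed even order if $\rho$ has the form $\sigma^2\delta_0+\sum_ix_i^2\delta_{x_i}$.
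\end{enumerate}
\end{corollary}

For the limit of Theorem \ref{t:B}, the method gives the following bound.

\begin{theorem}\label{t:rate}
There is an absolute constant $C$ such that, for all $q\ge1$ and all $f\in\HH_q^4$ with $\|f\|^2=\lambda>0$, the variable $F=I_q(f)$ satisfies
\[
W_1\big(F,Z(\lambda)\big)\le \frac{C}{\sqrt\lambda}\,\sqrt{\varphi(F^4)-2\varphi(F^3)-2\lambda^2+\lambda}.
\]
\end{theorem}

Hence the moment condition of Theorem \ref{t:B} is sufficient without tameness, even if the order varies with $n$. Without tameness it is no longer necessary, because a perturbation that is small in $L^2$ can change the fourth moment. In a fixed order, this is the only obstruction.

\begin{theorem}\label{t:conv}
Fix $q\ge1$, and let $\nu$ be one of the laws listed for this order in Theorem \ref{t:main}. Let $f_n\in\HH_q$ satisfy $\|f_n\|^2\to m_2(\nu)$. The following are equivalent:
\begin{enumerate}
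\item[(i)] $I_q(f_n)\to\nu$ in law;
\item[(ii)] there is a sequence $(g_n)$ in $\HH_q^4$ that matches $\nu$ and satisfies $\|f_n-g_n\|\to0$.
\end{enumerate}
If they hold and $\nu$ is supported in $[-M,M]$, then $g_n$ can be chosen so that $I_q(g_n)$ has operator norm at most $(4q+1)M$.
\end{theorem}

The laws with two jump sizes also extend the theorem of \cite{NP} on Wigner integrals $I_q^S(f)$.

\begin{corollary}\label{c:wig}
Let $q$ be even. Theorem \ref{t:comp} holds for $F=I_q^S(f)$, $f\in\HH_q$, with the same measure $\rho_f$. Every law in Theorem \ref{t:main}(ii) satisfies the fourth moment theorem on the $q$th Wigner chaos.
\end{corollary}

The special role of the middle contraction, which is the product of the operators $T_f$, was found in \cite{NP,B}. For double Wigner integrals, $\nu_f$ is the exact law, a fact used in \cite{NPo,A}. Our proofs replace the enumeration of diagrams by one observation. The compression of $I_q(f)$ to the chaoses whose order is a multiple of $q$ is exactly the Fock space model of $\nu_f$ due to Glockner, Sch\"urmann and Speicher \cite{GSS}. The remaining terms therefore affect the Cauchy transform only at second order.

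Three auxiliary ideas come from elsewhere. The reduction to step kernels by conditional expectations parallels Zheng's argument on the classical Poisson space \cite{Z}. Lemma \ref{l:ext} is a sign-change argument in the manner of Karlin and Novikoff \cite{KN}. Lemma \ref{l:proj} adapts the proof by Ricard and Xu \cite{RX} that word-length projections on free products are bounded. A related Haagerup type inequality for free Poisson algebras is in \cite{Y}.

\subsection{Plan}
Section \ref{s:prel} fixes notation and recalls the facts that we use. The results above are proved in Section \ref{s:proofs}. The proofs rely on six lemmas, which are stated and proved in Section \ref{s:lemmas} and depend only on Section \ref{s:prel}.

\section{Preliminaries}\label{s:prel}

\subsection{Freely infinitely divisible laws}\label{s:fid}

By Maassen's theorem \cite{M}, the map $\rho\mapsto\nu_\rho$ is a bijection from the finite measures on $\R$ onto the centered freely infinitely divisible laws of finite variance. The law $\nu_\rho$ is characterized by the following equation for $\omega=1/G_{\nu_\rho}$:
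\begin{equation}\label{e:omega}
\omega(z)+G_\rho(\omega(z))=z,\qquad z\in\C\setminus\R.
\end{equation}
One has $\im\omega(z)/\im z\ge1$. If $m_2(\rho)<\infty$, then $\nu_\rho$ has a finite fourth moment \cite{BG}, and its free cumulants $\kappa_2=m_2$, $\kappa_3=m_3$ and $\kappa_4=m_4-2m_2^2$ are
\begin{equation}\label{e:cum}
\kappa_{j+2}(\nu_\rho)=m_j(\rho),\qquad j=0,1,2.
\end{equation}
Free convolution corresponds to addition of the measures $\rho$. The semicircular law of variance $\lambda$ corresponds to $\lambda\delta_0$, and the law of $aZ(\theta)$ to $\theta a^2\delta_a$.

The map $\rho\mapsto\nu_\rho$ is weakly continuous. Indeed, if $\rho_n\to\rho$ weakly, then the laws $\nu_{\rho_n}$ have bounded variances and are tight. Since $G_{\rho_n}\to G_\rho$ locally uniformly off $\R$, every limit point satisfies \eqref{e:omega}.

\subsection{The free Poisson algebra}\label{s:alg}

Put $H=L^2(\R_+)$, and let $\mathcal F=\C\Omega\oplus\bigoplus_{n\ge1}H^{\otimes n}$ be the full Fock space. Elements of $H^{\otimes n}=L^2(\R_+^n)$ are said to have degree $n$. Inner products are linear in the first argument. A kernel is \emph{simple} if it is a linear combination of indicators of bounded boxes.

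We label the arc and star contractions of \cite{BP} by a single index. For simple $f\in H^{\otimes m}$, $g\in H^{\otimes n}$ and $0\le r\le2\min(m,n)$, define $f\circ_rg\in H^{\otimes(m+n-r)}$ by
\begin{align*}
(f\circ_{2k}g)(x,y)&=\int_{\R_+^k}f(x,\overleftarrow s)\,g(s,y)\,ds,\\
(f\circ_{2k+1}g)(x,t,y)&=\int_{\R_+^k}f(x,t,\overleftarrow s)\,g(s,t,y)\,ds.
\end{align*}
In particular $f\circ_0g=f\otimes g$. We use the following facts from \cite[Section 3]{BP}. Integrals of simple kernels are bounded operators in a von Neumann algebra with a faithful normal trace $\varphi$. They satisfy $I_n(g)^*=I_n(g^*)$, where $g^*(t)=\overline{g(\overleftarrow t)}$, the isometry relation $\varphi(I_n(g)^*I_m(f))=\one_{\{m=n\}}\langle f,g\rangle$, and the product formula
\begin{equation}\label{e:prod}
I_m(f)I_n(g)=\sum_{r=0}^{2\min(m,n)}I_{m+n-r}(f\circ_rg).
\end{equation}
Let $\mathcal A$ be the unital $*$-algebra spanned by these integrals, and let $\mathcal M$ be the von Neumann algebra that it generates. The isometry extends $I_n$ to all of $H^{\otimes n}$. It identifies $L^2(\mathcal M,\varphi)$ with $\mathcal F$, so that $1$ corresponds to $\Omega$ and $I_n(g)$ to $g$. The algebra $\mathcal M$ acts on $\mathcal F$ by left multiplication.

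For self-adjoint $X,Y\in L^2(\mathcal M,\varphi)$, the resolvent identity gives
\begin{equation}\label{e:L2}
|G_X(z)-G_Y(z)|\le\|X-Y\|_2/(\im z)^2.
\end{equation}
Perturbations that vanish in $L^2$ therefore do not affect convergence in law.

The map $g\mapsto T_g$ makes sense for all $g\in H^{\otimes q}$, and $\langle g,g'\rangle=\tau(T_gT_{g'}^*)$. For simple kernels, $T_{f\circ_qg}=T_fT_g$. Hence, for simple $f\in\HH_q$, the operator
\[
L:g\mapsto f\circ_qg
\]
is bounded and self-adjoint on $H^{\otimes q}$, and $\rho_f$ is its spectral measure at the vector $f$. By \eqref{e:prod}, $F=I_q(f)$ satisfies $F^2\Omega=\sum_{r=0}^{2q}f\circ_rf$, and this sum is orthogonal. The terms $r=0$ and $r=2q$ both have norm $\|f\|^2$. It follows that \eqref{e:mom} holds for simple kernels, with
\begin{equation}\label{e:gamma}
\kappa_4(F)=\sum_{0<r<2q}\|f\circ_rf\|^2,\qquad
\gamma(f)=\sum_{0<r<2q,\ r\ne q}\|f\circ_rf\|^2.
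\end{equation}

The map $f\mapsto\rho_f$ is continuous from $\HH_q$ to the weak topology. To see this, fix $z\notin\R$ and put $h(x)=x/(z-x)$, so that $G_{\rho_f}(z)=\tau(T_fh(T_f))$. We have $h(0)=0$ and
\[
h(T_f)-h(T_g)=z(z-T_f)^{-1}(T_f-T_g)(z-T_g)^{-1}.
\]
Thus $f\mapsto h(T_f)$ is Lipschitz into $L^2(\tau)$, and $G_{\rho_f}(z)$ is continuous in $f$. So is the total mass, and the claim follows.

A \emph{step kernel of level $k$} is a linear combination of tensor products of the indicators of the intervals $[(i-1)2^{-k},i2^{-k})$, $1\le i\le4^k$. These kernels are stable under all contractions, so their integrals span a unital $*$-algebra. Let $E_k$ be the trace-preserving conditional expectation onto the von Neumann algebra that it generates. On $\mathcal F$, $E_k$ is the orthogonal projection onto the closed span of the step kernels of level $k$. For $f\in\HH_q$ we thus have $E_kI_q(f)=I_q(f_k)$, where $f_k\in\HH_q$ is a step kernel and $f_k\to f$ in $L^2$.

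\section{Proof of the main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:main}}\label{s:main}

We use Theorem \ref{t:comp} and Corollary \ref{c:fid}, which are proved independently in Section \ref{s:comp}.

\emph{Step 1: the listed laws satisfy the fourth moment theorem.} A listed law is $\nu_\rho$, where $\rho$ is $\lambda\delta_0$, $\theta a^2\delta_a$ or $\ell a^2\delta_{\pm a}+b^2\delta_{\pm b}$. Lemma \ref{l:ex}(1) provides a sequence that matches it. Let $(f_n)$ be any matching sequence. By \eqref{e:mom} and \eqref{e:cum},
\[
m_0(\rho_{f_n})\to m_0(\rho),\qquad m_1(\rho_{f_n})\to m_1(\rho),\qquad m_2(\rho_{f_n})+\gamma(f_n)\to m_2(\rho).
\]
Lemma \ref{l:ext} gives $\liminf m_2(\rho_{f_n})\ge m_2(\rho)$. Since $\gamma(f_n)\ge0$, we get $m_2(\rho_{f_n})\to m_2(\rho)$. The same lemma now gives $\rho_{f_n}\to\rho$ weakly, and Corollary \ref{c:fid}(1) shows that $I_q(f_n)\to\nu_\rho$ in law.

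\emph{Step 2: there are no others.} Suppose that $\nu$ satisfies the fourth moment theorem in order $q$. Let $(f_n)$ match $\nu$, and put $\lambda=m_2(\nu)$ and $\kappa=m_3(\nu)$.

We first find a listed law $\pi$ with variance $\lambda$ and third moment $\kappa$. If $q$ is odd or $\kappa=0$, take $\pi=\nu_{\lambda\delta_{\kappa/\lambda}}$. Suppose that $q$ is even and $\kappa\neq0$. The inequality $|\sum x_i^3|\le(\sum x_i^2)^{3/2}$ and \eqref{e:mom} give $|\kappa|\le\lambda^{3/2}$. As $b/a$ runs over $[0,1)$, the ratio
\[
\frac{\ell a^3+b^3}{(\ell a^2+b^2)^{3/2}}
\]
takes every value in $((\ell+1)^{-1/2},\ell^{-1/2}]$. These intervals cover $(0,1]$, so a choice of $\ell$, $b/a$, scale and sign gives $\pi$.

By Lemma \ref{l:ext} and \eqref{e:mom}, the number $s=\kappa_4(\nu)-\kappa_4(\pi)$ is non-negative. Take simple kernels $g_n$ that match $\pi$, from Lemma \ref{l:ex}(1), and simple kernels $h_n$ as in Lemma \ref{l:ex}(2) for this $s$. Translate $h_n$ so that it is separated from $g_n$, in the sense defined before that lemma. The cumulants of orders $2$, $3$ and $4$ then add, so $(g_n+h_n)$ matches $\nu$. Hence $I_q(g_n+h_n)\to\nu$ in law. On the other hand $\|h_n\|\to0$, and $I_q(g_n)\to\pi$ in law by Step 1. By \eqref{e:L2}, $\nu=\pi$. \qed

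\subsection{Proof of Theorem \ref{t:comp} and Corollary \ref{c:fid}}\label{s:comp}

For step kernels, \eqref{e:mom} was obtained in Section \ref{s:alg}, and \eqref{e:comp} is Lemma \ref{l:res}(1). Let $f\in\HH_q^4$ and $F_k=E_kF=I_q(f_k)$. Then $F_k\to F$ in $L^2$ and $\|F_k\|_4\le\|F\|_4$. By H\"older's inequality, $F_k\to F$ in $L^3$. Therefore
\begin{equation}\label{e:approx}
\varphi(F_k^j)\to\varphi(F^j)\quad(j=2,3),\qquad \limsup_k\kappa_4(F_k)\le\kappa_4(F).
\end{equation}
Also $\rho_{f_k}\to\rho_f$ weakly, and $m_2(\rho_{f_k})\le\kappa_4(F_k)$ is bounded. Hence $m_1(\rho_{f_k})\to m_1(\rho_f)$ and
\[
m_2(\rho_f)\le\liminf_k m_2(\rho_{f_k})\le\kappa_4(F).
\]
This proves \eqref{e:mom} with $\gamma(f)\ge0$, and it shows that $\limsup_k\gamma(f_k)\le\gamma(f)$. Since $G_{F_k}\to G_F$ and $G_{\nu_{f_k}}\to G_{\nu_f}$ pointwise, \eqref{e:comp} passes to the limit. The bound on $W_1$ follows from Lemma \ref{l:smooth} with $p=4$.

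Under the hypotheses of Corollary \ref{c:fid}(1), the variances converge to $m_0(\rho)$. Thus $m_2(\rho_{f_n})+\gamma(f_n)\to m_2(\rho)$. Weak convergence gives $\liminf m_2(\rho_{f_n})\ge m_2(\rho)$, so $\gamma(f_n)\to0$. Hence $W_1(I_{q_n}(f_n),\nu_{f_n})\to0$, while $\nu_{f_n}\to\nu_\rho$ weakly. This proves (1). Part (2) follows from Lemma \ref{l:ex}(1). \qed

\subsection{Proof of Theorem \ref{t:rate}}

Put $a=\varphi(F^3)/\lambda$ and $D=\kappa_4(F)-\lambda a^2$. By \eqref{e:mom} and the Cauchy--Schwarz inequality, $D\ge0$. Moreover,
\begin{equation}\label{e:split}
\varphi(F^4)-2\varphi(F^3)-2\lambda^2+\lambda=D+\lambda(a-1)^2.
\end{equation}
By \eqref{e:approx}, Lemma \ref{l:res}(2) extends from step kernels to $f$. Lemma \ref{l:smooth} with $p=2$ then gives $W_1(F,\nu_{\lambda\delta_a})\le C\sqrt{D/\lambda}$. In view of \eqref{e:split}, it remains to show that
\[
W_1(\nu_{\lambda\delta_a},\nu_{\lambda\delta_1})\le2|a-1|.
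\]

Let $\mu_a$ be the translate of $\nu_{\lambda\delta_a}$ by $-a$. It has compact support. For $\im z>0$, equation \eqref{e:omega} shows that $w=1/G_{\mu_a}(z)-a$ solves $w+\lambda/w=z$. This equation has only one root in the upper half-plane, so $w$ does not depend on $a$. Consequently $G_{\mu_1}-G_{\mu_a}=(a-1)G_{\mu_1}G_{\mu_a}$. Expanding at infinity, we obtain
\[
\int h\,d(\mu_1-\mu_a)=(a-1)\iint\frac{h(x)-h(x')}{x-x'}\,\mu_1(dx)\,\mu_a(dx')
\]
for every polynomial $h$. On a compact interval, every $1$-Lipschitz function is a uniform limit of $1$-Lipschitz polynomials. Thus $W_1(\mu_a,\mu_1)\le|a-1|$, and undoing the translations adds at most $|a-1|$. \qed

\subsection{Proof of Theorem \ref{t:conv}}

That (ii) implies (i) follows from Theorem \ref{t:main} and \eqref{e:L2}. Assume (i), and let $[-M,M]$ contain the support of $\nu$, which is compact. Put $F_n=I_q(f_n)$ and $\chi(x)=\max(-M,\min(x,M))$. Since $(x-\chi(x))^2\le x^2-\chi(x)^2$,
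\[
\|F_n-\chi(F_n)\|_2^2\le\varphi(F_n^2)-\varphi\big(\chi(F_n)^2\big)\longrightarrow m_2(\nu)-\int\chi^2\,d\nu=0.
\]
Let $I_q(g_n)$ be the orthogonal projection of $\chi(F_n)$ onto the $q$th chaos. This projection commutes with the adjoint and fixes $F_n$. Hence $g_n\in\HH_q$ and $\|f_n-g_n\|\to0$, so that $I_q(g_n)\to\nu$ in law. By Lemma \ref{l:proj}, the operator norm of $I_q(g_n)$ is at most $(4q+1)M$. All its moments therefore converge to those of $\nu$. \qed

\subsection{Proof of Corollary \ref{c:wig}}

Wigner integrals are bounded and satisfy the same isometry and adjoint relations. Their product formula is \eqref{e:prod} with the odd values of $r$ deleted \cite{BS}. When $q$ is even, the indices $0$, $q$ and $2q$ all remain. Hence \eqref{e:gamma}, Lemma \ref{l:res} and the arguments of Section \ref{s:comp} hold with every sum restricted to even $r$. Deleting terms can only decrease $\gamma$, so the kernels of Lemma \ref{l:ex}(1) still give matching sequences. Lemma \ref{l:ext} concerns only the measures $\rho_f$. Step 1 of Section \ref{s:main} therefore applies unchanged. \qed

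\section{Auxiliary lemmas}\label{s:lemmas}

In the first two lemmas, $f\in\HH_q$ is a non-zero step kernel of level $k$, and $K$ is the finite-dimensional space of step kernels of level $k$ and degree $q$. We regard $L:g\mapsto f\circ_qg$ as a self-adjoint operator on $K$.

\begin{lemma}\label{l:contr}
For every bounded function $h:\R\to\C$ and every $0<r<2q$,
\[
\|f\circ_r(h(L)f)\|\le\sup|h|\cdot\|f\circ_rf\|.
\]
\end{lemma}

\begin{proof}
We double every index, which turns both kinds of contraction into matrix products. Let $e_i$ be the normalized indicators of the intervals of level $k$. Then $\int e_ie_j=\one_{\{i=j\}}$ and $e_ie_j=2^{k/2}\one_{\{i=j\}}e_i$. To a kernel $g=\sum g_{i_1\dots i_n}e_{i_1}\otimes\dots\otimes e_{i_n}$ associate the array $\tilde g$, indexed by words of length $2n$, with
\[
\tilde g_{i_1i_1i_2i_2\dots i_ni_n}=g_{i_1\dots i_n}
\]
and all other entries zero. The map $g\mapsto\tilde g$ is isometric, and
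\[
(\widetilde{f\circ_rg})_{xz}=c_r\sum_{|y|=r}\tilde f_{x\overleftarrow y}\,\tilde g_{yz},
\]
where $c_r=1$ for even $r$ and $c_r=2^{k/2}$ for odd $r$.

For $g\in K$ and $0\le s\le2q$, let $M_s(g)$ be the matrix with entries $M_s(g)_{x,y}=\tilde g_{x\overleftarrow y}$, where $|x|=2q-s$ and $|y|=s$. The last formula gives
\[
\|f\circ_rg\|=c_r\|M_r(f)M_{2q-r}(g)\|_{HS},\qquad M_q(Lg)=c_qM_q(f)M_q(g).
\]
Mirror symmetry gives $M_r(f)=M_{2q-r}(f)^*$. In particular, $A=M_q(f)$ is Hermitian.

Now take $g=h(L)f$ and $U=h(c_qA)$, so that $\|U\|\le\sup|h|$. Interpolating $h$ by a polynomial on the spectra of $L$ and $c_qA$, we find $M_q(g)=UA=AU$. Put $s=2q-r$ and $B=M_s(f)$. If $s\ge q$, the identity $M_q(g)=AU$ says that $M_s(g)=B(U\otimes1)$, where $U$ acts on the first $q$ letters of the column index. If $s\le q$, the identity $M_q(g)=UA$ says that $M_s(g)=(U\otimes1)B$, where $U$ acts on the first $q$ letters of the row index.

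Thus $M_r(f)M_s(g)$ is either $B^*B(U\otimes1)$ or $B^*(U\otimes1)B$. In both cases, H\"older's inequality for Schatten norms bounds its Hilbert--Schmidt norm by $\|U\|\,\|B\|_{S_4}^2=\|U\|\,\|B^*B\|_{HS}$. Since $c_r\|B^*B\|_{HS}=\|f\circ_rf\|$, the lemma follows.
\end{proof}

\begin{lemma}\label{l:res}
Let $F=I_q(f)$, $\lambda=\|f\|^2$, $a=\varphi(F^3)/\lambda$ and $D=\kappa_4(F)-\lambda a^2$. If $y=\im z>0$, then
\begin{enumerate}
\item[(1)] $|G_F(z)-G_{\nu_f}(z)|\le2\gamma(f)\,y^{-4}\,|\im G_{\nu_f}(z)|$;
\item[(2)] $|G_F(z)-G_{\nu_{\lambda\delta_a}}(z)|\le2(D/\lambda)\,y^{-2}\,|\im G_{\nu_{\lambda\delta_a}}(z)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K_0=K$ in case (1) and $K_0=\C f$ in case (2). Let $L_0$ be the compression of $L$ to $K_0$, and let $\rho$ be its spectral measure at $f$. Thus $\rho=\rho_f$ in case (1), while $L_0=a$ and $\rho=\lambda\delta_a$ in case (2). Write $G=G_{\nu_\rho}$.

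For $z\notin\R$, put $\omega=1/G(z)$ and $u=(\omega-L_0)^{-1}f\in K_0$. Equation \eqref{e:omega} reads $\langle u,f\rangle=z-\omega$. Taking imaginary parts gives $\im z=(1-\|u\|^2)\im\omega$, so $\|u\|<1$. We can therefore define
\[
\psi_z=\omega^{-1}\sum_{n\ge0}u^{\otimes n}\in\mathcal F,\qquad u^{\otimes0}=\Omega.
\]
It satisfies
\begin{equation}\label{e:psi}
\psi_z=\omega^{-1}\Omega+u\otimes\psi_z,\qquad
\|\psi_z\|^2=\frac{1}{|\omega|^2(1-\|u\|^2)}=\frac{|\im G(z)|}{|\im z|}.
\end{equation}

Set
\[
v_z=\sum_{0<r<2q}f\circ_ru-L_0u,\qquad \eta_z=v_z\otimes\psi_z.
\]
A contraction $f\circ_rg$ involves at most the first $q$ variables of $g$, and $f\circ_{2q}u=\langle u,f\rangle$. Since $F$ is bounded, \eqref{e:prod} and \eqref{e:psi} give
\[
F\psi_z=f\otimes\psi_z+(L_0u+v_z)\otimes\psi_z+\langle u,f\rangle\psi_z.
\]
Here $f+L_0u=\omega u$ and $\omega u\otimes\psi_z=\omega\psi_z-\Omega$. Hence $(z-F)\psi_z=\Omega-\eta_z$, that is,
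\begin{equation}\label{e:res}
(z-F)^{-1}\Omega=\psi_z+(z-F)^{-1}\eta_z.
\end{equation}

The components of $v_z$ have degrees $1,\dots,2q-1$, and the component of degree $q$ is $(L-L_0)u$, which is orthogonal to $K_0$. Both $\psi_z$ and $\psi_{\bar z}$ lie in $\bigoplus_nK_0^{\otimes n}$, where all degrees are multiples of $q$. Therefore $\langle\eta_z,\psi_{\bar z}\rangle=0$. Since $\langle\psi_z,\Omega\rangle=G(z)$, using \eqref{e:res} at $z$ and then at $\bar z$ gives
\[
G_F(z)-G(z)=\big\langle\eta_z,(\bar z-F)^{-1}\Omega\big\rangle=\big\langle\eta_z,(\bar z-F)^{-1}\eta_{\bar z}\big\rangle.
\]
The component of degree $j$ of $v_z$ contributes to $\eta_z$ only in degrees congruent to $j$ modulo $q$. Each residue class contains at most two of the integers $1,\dots,2q-1$. Thus $\|\eta_z\|^2\le2\|v_z\|^2\|\psi_z\|^2$, and by \eqref{e:psi},
\begin{equation}\label{e:key}
|G_F(z)-G(z)|\le2\,\|v_z\|\,\|v_{\bar z}\|\,y^{-2}\,|\im G(z)|.
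\end{equation}

In case (1), apply Lemma \ref{l:contr} with $h(x)=(\omega-x)^{-1}$. Since $|\im\omega|\ge y$, \eqref{e:gamma} gives
\[
\|v_z\|^2=\sum_{0<r<2q,\ r\ne q}\|f\circ_ru\|^2\le\gamma(f)/y^2.
\]
In case (2), $u=f/(\omega-a)$, so $\|u\|<1$ means that $|\omega-a|^2>\lambda$. As $\langle f\circ_qf,f\rangle=\lambda a$, we get
\[
\|v_z\|^2=|\omega-a|^{-2}\Big\|\sum_{0<r<2q}f\circ_rf-af\Big\|^2=\frac{D}{|\omega-a|^2}\le\frac D\lambda.
\]
The same bounds hold at $\bar z$. Substituting them in \eqref{e:key} completes the proof.
\end{proof}

\begin{lemma}\label{l:smooth}
Let $\mu,\nu$ be probability measures with finite first moments, and let $p\ge2$ and $\varepsilon\ge0$. Suppose that $|G_\mu(z)-G_\nu(z)|\le(\varepsilon/\im z)^p\,|\im G_\nu(z)|$ whenever $\im z>0$. Then $W_1(\mu,\nu)\le C\varepsilon$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
We may assume $\varepsilon>0$. Put $\sigma=\mu-\nu$ and $S(x)=\sigma((-\infty,x])$, so that $W_1(\mu,\nu)=\|S\|_1$. Let $P_y$ be the Poisson kernel. Integrating the hypothesis along the line $\im z=y$ gives $\|\sigma*P_y\|_1\le(\varepsilon/y)^p$.

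Fix a Schwartz function $\alpha$ whose Fourier transform has compact support and equals $1$ near $0$. Define a Schwartz function $\beta$ by
\[
\hat\beta(\xi)=e^{|\xi|}\,\frac{\hat\alpha(\xi)-\hat\alpha(2\xi)}{i\xi}.
\]
Write $\alpha_y=y^{-1}\alpha(\cdot/y)$, and similarly for $\beta_y$. Comparing Fourier transforms, we see that $S*(\alpha_y-\alpha_{2y})=y\,\sigma*P_y*\beta_y$. Since $S*\alpha_y\to0$ uniformly as $y\to\infty$, summing over $y=2^j\varepsilon$ yields
\[
\|S*\alpha_\varepsilon\|_1\le\|\beta\|_1\sum_{j\ge0}2^j\varepsilon\,2^{-jp}\le2\|\beta\|_1\,\varepsilon.
\]
Finally, $\|S-S(\cdot-x)\|_1\le2|x|$, so $\|S-S*\alpha_\varepsilon\|_1\le2\varepsilon\int|x\alpha(x)|\,dx$.
\end{proof}

The next lemma is the source of the two jump sizes in even orders. It uses the fact that eigenvalues have integer multiplicities.

\begin{lemma}\label{l:ext}
Let $\nu_\rho$ be one of the laws listed for the order $q$ in Theorem \ref{t:main}. Let $f_n\in\HH_q$ be such that $\rho_n=\rho_{f_n}$ has a finite second moment and $m_j(\rho_n)\to m_j(\rho)$ for $j=0,1$. Then $\liminf m_2(\rho_n)\ge m_2(\rho)$. If $m_2(\rho_n)\to m_2(\rho)$, then $\rho_n\to\rho$ weakly.
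\end{lemma}

\begin{proof}
If $\rho$ is concentrated at one point $a$, both claims follow from
\[
\int(x-a)^2\rho_n(dx)=m_2(\rho_n)-m_2(\rho)+o(1).
\]
Otherwise $q$ is even and, after a change of sign, $\rho=\ell a^2\delta_a+b^2\delta_b$ with $0<b<a$. Let $(x_{n,i})_i$ be the eigenvalues of $T_{f_n}$. For $t>0$, put
\[
N_n(t)=\#\{i:x_{n,i}>t\},\qquad N(t)=\ell\,\one_{\{t<a\}}+\one_{\{t<b\}}.
\]
Let $c_n=\min\big(a,\sup\{t>0:N_n(t)>\ell\}\big)$, with $\sup\emptyset=0$. The function $N_n$ is non-increasing and integer-valued. Hence
\[
N_n\ge\ell+1\ge N\ \text{ on }(0,c_n),\qquad N_n\le\ell\le N\ \text{ on }(c_n,a),\qquad N_n\ge0=N\ \text{ on }(a,\infty).
\]
So $w_n(t)=t(t-c_n)(t-a)$ satisfies $w_n(N_n-N)\ge0$ on $(0,\infty)$. Its primitive
\[
Q_n(x)=\tfrac14x^4-\tfrac13(a+c_n)x^3+\tfrac12ac_nx^2
\]
is non-negative for $x\le0$. By Fubini's theorem,
\[
\sum_iQ_n(x_{n,i})-\ell Q_n(a)-Q_n(b)=\int_0^\infty|w_n|\,|N_n-N|\,dt+\sum_{x_{n,i}<0}Q_n(x_{n,i}).
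\]
The right side is non-negative. Since $0\le c_n\le a$, the left side equals $\frac14(m_2(\rho_n)-m_2(\rho))+o(1)$. This proves the first claim.

If $m_2(\rho_n)\to m_2(\rho)$, the integral tends to $0$. Every subsequence then has a further subsequence along which $c_n$ converges and the integrand tends to $0$ almost everywhere. Along it, $N_n\to N$ almost everywhere. Hence the $\ell$ largest eigenvalues tend to $a$, and the next one tends to $b$. Their contribution to $\rho_n$ converges weakly to $\rho$. The remaining mass tends to $0$, because $m_0(\rho_n)\to m_0(\rho)$. Thus $\rho_n\to\rho$ weakly.
\end{proof}

Call two simple kernels $f,g\in\HH_q$ \emph{separated} if they vanish outside $E^q$ and $E'^q$, respectively, for some disjoint sets $E,E'\subset\R_+$. This can always be arranged by translating all the variables of $g$ by the same amount, which changes neither $\rho_g$ nor $\gamma(g)$. For separated kernels, $f\circ_rg=g\circ_rf=0$ when $r\ge1$, and $f\circ_rf$ is orthogonal to $g\circ_rg$ when $r<2q$. In particular $T_fT_g=0$. Therefore
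\begin{equation}\label{e:add}
\rho_{f+g}=\rho_f+\rho_g,\qquad\gamma(f+g)=\gamma(f)+\gamma(g),
\end{equation}
and the cumulants $\kappa_2,\kappa_3,\kappa_4$ of the integrals add.

\begin{lemma}\label{l:ex}
Fix $q\ge1$.
\begin{enumerate}
\item[(1)] Let $\rho$ be a finite measure with $m_2(\rho)<\infty$. If $q$ is even, assume that $\rho=\sigma^2\delta_0+\sum_ix_i^2\delta_{x_i}$. There are simple $f_n\in\HH_q$ with $\rho_{f_n}\to\rho$ weakly, $m_2(\rho_{f_n})\to m_2(\rho)$ and $\gamma(f_n)\to0$. In particular, the first four moments of $I_q(f_n)$ converge to those of $\nu_\rho$.
\item[(2)] For every $s\ge0$, there are simple $h_n\in\HH_q$ such that the cumulants $(\kappa_2,\kappa_3,\kappa_4)$ of $I_q(h_n)$ converge to $(0,0,s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose first that $q=2p+1$, and put
\[
g_\varepsilon=\one_{[0,1]}^{\otimes p}\otimes\one_{[0,\varepsilon]}\otimes\one_{[0,1]}^{\otimes p}.
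\]
The operator $T_{g_\varepsilon}(t)$ is a rank-one projection for $t\le\varepsilon$ and vanishes otherwise, so $\rho_{g_\varepsilon}=\varepsilon\delta_1$. For $r\notin\{0,q,2q\}$, direct computation gives $\|g_\varepsilon\circ_rg_\varepsilon\|^2=\varepsilon^2$. By \eqref{e:add}, a sum of $n$ separated translates of $xg_{\theta/n}$ has measure $\theta x^2\delta_x$ and $\gamma=2(q-1)x^4\theta^2/n$.

Suppose next that $q=2p$, and put
\[
v_n=n^{-1/2}\sum_{i=1}^n\one_{[i-1,i)}^{\otimes p},\qquad g_n=v_n\otimes v_n.
\]
Then $T_{g_n}$ is a rank-one projection, and $\|v_n\circ_rv_n\|^2=1/n$ for $0<r<q$. For these $r$,
\[
g_n\circ_rg_n=v_n\otimes(v_n\circ_rv_n)\otimes v_n,\qquad g_n\circ_{q+r}g_n=v_n\circ_rv_n.
\]
So $xg_n$ has measure $x^2\delta_x$ and $\gamma=2(q-1)x^4/n$.

By \eqref{e:add}, the claim holds for finite sums of measures $\theta x^2\delta_x$ when $q$ is odd, and for finite sums of measures $x^2\delta_x$ when $q$ is even. Every $\rho$ in the statement is a weak limit of such sums, with convergence of the second moments. In the even case, one truncates the series and replaces $\sigma^2\delta_0$ by $j$ copies of $x^2\delta_x$ with $x=\sigma/\sqrt j$. A diagonal argument gives the sequence $(f_n)$. The first moments $m_1(\rho_{f_n})$ converge by uniform integrability, and the last assertion follows from \eqref{e:mom} and \eqref{e:cum}.

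(2) Let $h=x\one_{[0,\varepsilon]}^{\otimes q}$. By \eqref{e:gamma},
\[
\kappa_2=x^2\varepsilon^q,\qquad\kappa_4=x^4\big(q\,\varepsilon^{2q-1}+(q-1)\varepsilon^{2q}\big).
\]
Choose $x^4=s\,\varepsilon^{1-2q}/q$ and let $\varepsilon\to0$. Then $\kappa_4\to s$, $\kappa_2=(s\varepsilon/q)^{1/2}\to0$, and $\kappa_3^2\le\kappa_2\kappa_4\to0$.
\end{proof}

\begin{lemma}\label{l:proj}
Let $\Pi_q$ be the orthogonal projection of $L^2(\mathcal M,\varphi)$ onto the $q$th chaos. If $Y\in\mathcal M$, then $\Pi_qY\in\mathcal M$ and $\|\Pi_qY\|\le(4q+1)\|Y\|$ in operator norm.
\end{lemma}

\begin{proof}
By Kaplansky's density theorem, $Y$ is an $L^2$-limit of elements of $\mathcal A$ of norm at most $\|Y\|$. Closed balls of $\mathcal M$ are closed in $L^2$. We may therefore assume that $Y=\sum_nI_n(y_n)$ is a finite sum with simple kernels.

For $0\le r\le2n$, let $C_{n,r}$ be the bounded operator $g\mapsto y_n\circ_rg$ on $H^{\otimes\lceil r/2\rceil}$. Put $C_{n,r}=0$ for all other pairs $(n,r)$. By \eqref{e:prod}, $I_n(y_n)$ acts on $H^{\otimes k}$ as $\sum_{r\le2k}C_{n,r}\otimes1$. In particular,
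\[
\|\Pi_qY\|=\|I_q(y_q)\|\le\sum_{r=0}^{2q}\|C_{q,r}\|.
\]
For even $r$, the Cauchy--Schwarz inequality gives $\|C_{n,r}\|\le\|y_n\|\le\|Y\|$.

For the odd indices, let $Y_{j,k}$ be the block of $Y$ that maps $H^{\otimes k}$ to $H^{\otimes j}$. Then $Y_{j,k}=\sum_{r=0}^{2k}C_{j-k+r,r}\otimes1$. For $1\le k\le q$ and $j=q-k+1$, it follows that
\[
Y_{j,k}-Y_{j-1,k-1}\otimes1=C_{q,2k-1}+C_{q+1,2k}.
\]
Hence $\|C_{q,2k-1}\|\le3\|Y\|$. Adding the $q+1$ even terms and the $q$ odd terms gives the bound.
\end{proof}

\end{document}
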